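# Phantom modes in cyclical MCMC sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclical MCMC varies the temperature of a sampler periodically in order to discover the modes of a target distribution. We ask whether it can also report modes that do not exist. With the Gibbs sampler it can, even on well-conditioned strongly log-concave targets, where every tempered kernel mixes in $O(\log p)$ sweeps in dimension $p$. Under the usual cosine schedule, with cycles of up to nearly $p^{1/4}$ sweeps, the outputs can be almost independent draws from many separated clusters of negligible total target probability. Under a cosine of smaller amplitude the chain can freeze in one cluster. In that case we determine the worst-case burn-in: with $S$ sweeps per cycle it is $\exp(\Theta(p/S^4))$ cycles, for $1\ll S\ll(p/\log p)^{1/4}$. The exponent $1/4$ is sharp in both results.

## 1. INTRODUCTION

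Tempering is a standard response to multimodality in Monte Carlo computation. Cyclical MCMC (Zhang et al., 2020) is one of its cheapest forms. The temperature follows a periodic schedule, no Metropolis step corrects for the changes, and one sample is kept at the end of each cycle.

Wang, Liu, Smith and Atchadé (2024) studied this algorithm in two regimes. When the tempered kernels mix fast, long enough cycles give accurate samples. When the target is highly multimodal, the weights of the modes can be wrong, although their shapes are recovered. This suggests that slow kernels are the source of any serious error, and that the clusters seen in the output are at least modes of the target.

We show that neither conclusion holds in general, because cycling the temperature can itself create multimodality. We work with well-conditioned strongly log-concave targets, for which the Gibbs sampler mixes in $O(\log p)$ sweeps at every temperature (Ascolani, Lavenant and Zanella, 2024). In this class we construct targets on which cyclical MCMC concentrates on clusters many standard deviations away from the only mode. We call these clusters *phantom modes*. They occur for cycles that are longer than the mixing time of every kernel by a power of the dimension, and we identify that power. For schedules that stay at finite temperature we also prove upper and lower bounds on the burn-in that match up to the constant in the exponent.

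It is known that good kernels can combine badly. Answering a question of Saloff-Coste and Zúñiga (2010), Huang (2019) gave a nonhomogeneous walk on a path whose kernels have polynomial mixing times, but which needs exponential time to forget its start. Moumeni (2024) discusses that example and gives positive results for monotone environments. In Huang's example the kernels are chosen freely at each step. Ours are the Gibbs kernels of the powers of a single density, and the power barely moves during a mixing time. Chehab et al. (2025) showed that geometric tempering can create multimodal intermediate distributions, whereas all of ours are log-concave. To our knowledge, phantom modes have not been described before, and the worst-case burn-in of cyclical MCMC has not been determined for a class of this kind.

Section 2 gives the statistical motivation, and Section 3 describes the sampler. The results are stated in Section 4 and discussed in Section 5. The proofs are in Sections 6 and 7 and the appendices.

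## 2. MOTIVATION: MODE DISCOVERY

In Bayesian applications, the end-of-cycle samples replace the posterior distribution in predictive averages. When different cycles end in different clusters, it is natural to read the clusters as competing explanations of the data, and their spread as epistemic uncertainty.

One might check this reading by verifying that the kernels mix fast, that a cycle is much longer than their mixing time, and that successive outputs are nearly independent. The targets of Theorem 1 pass all three checks. Yet the output overstates the variance of some linear functionals by a factor polynomial in $p$, and makes their unimodal marginals look bimodal.

## 3. CYCLICAL GIBBS SAMPLING

Let $p\ge2$, let $\Theta=[-1,1]^p$, and let $\Pi(\theta)\propto e^{-\mathcal E(\theta)}$ be a density on $\Theta$, with $\mathcal E$ continuous. The fast mixing analysis of Wang et al. (2024) is also set on a bounded space.

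A schedule is a $1$-periodic function $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$. A sweep consists of $p$ iterations, and a cycle of an integer number $S$ of sweeps. We set
$$L=Sp,\qquad \beta_j=\beta(j/L),\qquad \Pi_j(\theta)\propto e^{-\beta_j\mathcal E(\theta)} .$$

> **Algorithm 1** (Cyclical Gibbs sampler).
> 1. Choose $\theta^{(0)}\in\Theta$.
> 2. For $j=1,\dots,KL$, obtain $\theta^{(j)}$ from $\theta^{(j-1)}$ by selecting a coordinate uniformly at random and redrawing it from its conditional distribution under $\Pi_j$.
> 3. Output $\theta^{(L)},\theta^{(2L)},\dots,\theta^{(KL)}$.

The kernel $M_j$ of iteration $j$ is reversible with respect to $\Pi_j$. The outputs form a homogeneous chain with kernel $P=M_1\cdots M_L$. Since the conditional densities are bounded below and $L\ge p$, this kernel satisfies Doeblin's condition. It therefore has a unique invariant distribution $\pi_L$. With total variation normalized to lie in $[0,1]$, the *burn-in* is
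$$\tau=\min\Big\{k\ge1:\ \sup_x\|P^k(x,\cdot)-\pi_L\|_{\rm tv}\le1/4\Big\}.$$

By the *cosine schedule* we mean either $\beta(t)=(1+\cos2\pi t)/2$, or the maximum of this function and $0.001$, which is the version simulated by Wang et al. (2024).

### 3.1. A toy example

On $\mathbb R^2$, consider the strongly convex energy $\frac12u^2-2uv+\frac52v^2$. One Gibbs iteration multiplies the mean of $(u,v)$ by
$$A=\frac12\begin{pmatrix}1&2\\2/5&1\end{pmatrix},$$
whose spectral radius is less than $1$. Exchanging $u$ and $v$ in the energy replaces $A$ by $A^\top$. If the two energies alternate, two iterations multiply the mean by $A^\top A$, which has an eigenvalue at least $5/4$. The softer coordinate follows an amplified copy of the stiffer one, and then the roles are swapped. Instabilities of this type are familiar for switched linear systems (see e.g. Benaïm et al., 2014), and periodic switching is known to induce order in physical models (Buceta, Lindenberg and Parrondo, 2002).

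Powering a Gaussian does not swap the roles, since it leaves the conditional means unchanged. We therefore add a large block of coordinates whose average acts as a thermometer, and make the two stiffnesses oscillate as functions of its reading. The thermometer resolves changes of order $p^{-1/2}$. A cosine moves the temperature by at least order $S^{-2}$ over a few sweeps, even at its turning points. So the swaps can be sustained as long as $S\ll p^{1/4}$.

## 4. THEORETICAL RESULTS

We write $|\cdot|$ for the Euclidean norm, and consider the following class of targets.

**H1.** The function $\mathcal E$ is $C^2$, and $\nabla^2\mathcal E\succeq I$ on $\Theta$. For a constant $\kappa$, we have $\|\partial_i\mathcal E\|_\infty\le\kappa$ for all $i$, and the matrix $\mathsf H=(\|\partial_i\partial_k\mathcal E\|_\infty)_{i,k}$ has operator norm at most $\kappa$.

In particular $I\preceq\nabla^2\mathcal E\preceq\kappa I$. For fixed $\kappa$, each $M_j$ mixes in $O(\log p)$ sweeps from any starting point (Lemma 9).

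### 4.1. The fully heated regime

**Theorem 1.** *There are absolute constants $\kappa,c,C>0$ with the following property. Let $\bar S,m\ge1$ be integers such that $B=p/\bar S^4\ge Cm\log p$. Then there exist an energy satisfying H1, orthonormal vectors $e_1,\dots,e_m$, and a number $R\ge c\sqrt{B/m}$, such that the disjoint sets*
$$A_\sigma=\{\theta:\ \sigma_r\langle e_r,\theta\rangle\ge R\text{ for all }r\},\qquad\sigma\in\{-1,1\}^m,$$
*satisfy the following, for the cosine schedule and every $S$ with $C\log^2p\le S\le\bar S$.*

*(a) Under $\Pi$, each $\langle e_r,\theta\rangle$ has a symmetric log-concave density with variance at most $1$, and $\Pi(\bigcup_\sigma A_\sigma)\le e^{-cB}$.*

*(b) $\pi_L(A_\sigma)\ge2^{-m}(1-1/p)$ for every $\sigma$.*

*(c) $\sup_x\|P(x,\cdot)-\pi_L\|_{\rm tv}\le e^{-cS}$.*

*Proof.* See Section 6. ∎

**Remark.** Take $\bar S\approx p^{1/5}$ and $m\approx p^{1/10}$. The outputs are then nearly independent and nearly uniform over $2^m$ phantom modes. In each of $m$ directions, these lie at least of order $p^{1/20}$ standard deviations from the true mode. One target works for the whole range of cycle lengths. The conclusion holds from the first cycle, even if $\theta^{(0)}$ is an exact draw from $\Pi$. □

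### 4.2. The partially heated regime

In Theorem 1, the middle of the cycle erases the past. We now consider schedules that stay at finite temperature and never pause.

**H2.** The schedule is Lipschitz, decreasing on $[0,1/2]$ and increasing on $[1/2,1]$, with $b=\beta(1/2)>0$. For some $q\ge1$, the ratio $|\dot\beta(t)|/\mathrm{dist}(t,\frac12\mathbb Z)^{q-1}$ lies between two positive constants for almost every $t$.

For any $b\in(0,1)$, the schedule $b+(1-b)(1+\cos2\pi t)/2$ satisfies H2 with $q=2$. A triangular schedule satisfies it with $q=1$.

**Theorem 2.** *Assume H2, and set $B=p/S^{2q}$.*

*(a) Under H1, there is a constant $C$, depending only on $\kappa$ and $\beta$, such that*
$$\tau\le C\Big\lceil\frac{\log p}{S}\Big\rceil e^{CB}.$$

*(b) There are constants $\kappa,c,C>0$, depending only on $\beta$, with the following property. If $S\ge C$ and $B\ge Cm\log p$ for an integer $m\geq1$, then some energy satisfying H1 has sets $A_\sigma$ as in Theorem 1(a) and (b). Moreover, there are points $x_\sigma$ such that, for all $K$,*
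$$\mathbb P\big(\theta^{(kL)}\in A_\sigma\text{ for all }k\le K\ \big|\ \theta^{(0)}=x_\sigma\big)\ge1-Ke^{-cB/m}.$$
*For $m=1$ this gives $\tau\ge e^{cB}/4$.*

*Proof.* See Section 7. ∎

**Remark.** Fix a large enough $\kappa$, and let $\tau^\star$ be the supremum of $\tau$ over H1. For $S\ge C$ and $p/S^{2q}\ge C\log p$, the theorem gives
$$\log\tau^\star\asymp p/S^{2q}.$$
Hence, for $S\geq C$, the worst-case burn-in is polynomial in $p$ if and only if $S\gtrsim(p/\log p)^{1/(2q)}$. This holds even for $b=0.99$, with a larger $\kappa$. □

**Remark.** In our setting the oscillation of $\mathcal E$ is of order $p$, and the spectral gaps are of order $1/p$. The sufficient cycle length worked out by Wang et al. (2024) is therefore of order $p$ sweeps, well outside the range above. The displayed form of their fast mixing theorem would make $\Pi$ exactly invariant under $P$, but the recursion in its proof contains an additive bias term. We do not use that theorem. □

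### 4.3. When the phenomenon is absent

**Proposition 3.** *Assume H1. The following hold with $C$ depending only on $\kappa$ and, in (a), on $\beta$.*

*(a) Under H2, or for the cosine schedule with $q=2$, we have $\|\pi_L-\Pi\|_{\rm tv}\le C\sqrt p/S^q$.*

*(b) If $\beta_j$ is a positive constant during $Cp\log p$ consecutive iterations of a cycle, then $\tau=1$. If these are the last iterations of the cycle, then also $\|\pi_L-\Pi\|_{\rm tv}\le1/p$.*

*(c) If $\mathcal E(\theta)=\frac12\theta^\top\mathsf Q\theta+\sum_iV_i(\theta_i)$, with $\mathsf Q\succeq I$ and each $V_i$ convex, then $\tau\le C\lceil S^{-1}\log p\rceil$ for every schedule.*

*Proof.* See Appendix B. ∎

Part (a) is an adiabatic estimate of a standard type. We include it because it shows that Theorem 1 cannot extend to $S\gg p^{1/4}$.

## 5. CONCLUDING REMARKS

Separated clusters in the output of cyclical MCMC do not by themselves show that the target is multimodal. Making the cycle much longer than the mixing time of the kernels does not remove the difficulty. In the worst case, what matters is whether the temperature changes by more than $p^{-1/2}$ during a few sweeps. Within H1, a cheap safeguard is to hold $\beta=1$ for $O(\log p)$ sweeps before recording a sample.

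Our targets are built for the purpose, and their condition number is a large constant that we have not optimized. We do not know whether phantom modes occur for common statistical models, or with random walk Metropolis kernels. The choice of kernel matters: for a strongly convex energy, two overdamped Langevin diffusions driven by the same noise contract under any schedule satisfying H2, so they cannot freeze in different clusters.

## 6. PROOF OF THEOREM 1

In Sections 6.1–6.4 we assume H2, $B=p/\bar S^{2q}\ge Cm\log p$, and $C\le S\le\bar S$. All constants depend only on $\beta$, and the constant $C$ in these two conditions is chosen last. In particular $p$ may be assumed large. Unnumbered constants $c,C$ may change from line to line.

We write $\varrho=1-1/p$, so that $1/4\le\varrho^p\le1/2$. Under H1, the logarithm of each one-coordinate conditional density oscillates by at most $2\kappa\beta_j$. Each such density $f$ therefore satisfies
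$$\tfrac12e^{-2\kappa\beta_j}\le f\le\tfrac12e^{2\kappa\beta_j}.\tag{1}$$
We also use two standard consequences of strong log-concavity on a convex set (Bobkov and Ledoux, 2000). For $\beta_j>0$, every $1$-Lipschitz $F$, every real $s$ and every probability measure $\nu$,
$$\log\Pi_j\big(e^{s(F-\Pi_jF)}\big)\le\frac{s^2}{2\beta_j},\qquad W_2^2(\nu,\Pi)\le2\,\mathrm{KL}(\nu\|\Pi).\tag{2}$$

### 6.1. Block averages

**Lemma 4.** *Consider any process on $\Theta$ that at each step selects a uniform coordinate, independently of the past, and changes only that coordinate. Let $\bar x_j$ be the average of a fixed block of $n$ coordinates. Let $\mu_j$ be the mean of the value drawn at step $j$, given the past and given that the selected coordinate is in the block. Then*
$$\bar x_j=\varrho^{j-i}\bar x_i+\frac1p\sum_{l=i+1}^j\varrho^{j-l}\mu_l+Z_{i,j},\tag{3}$$
*where, given the past at time $i$, for $0<s\le1$ and integer $h\ge1$,*
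$$\mathbb P(|Z_{i,j}|\ge s)\le2e^{-ns^2/11},\qquad\mathbb P\Big(\max_{i\le j\le i+hp}|Z_{i,j}|\ge s\Big)\le2e^{-16^{-h}ns^2/11}.$$

*Proof.* The variables $\xi_l=\bar x_l-\varrho\bar x_{l-1}-\mu_l/p$ are martingale differences, bounded by $4/n$, with conditional variances at most $4/(np)$. We have $Z_{i,j}=\sum_{l=i+1}^j\varrho^{j-l}\xi_l$.

For fixed $j_1$, the process $(\varrho^{j_1-j}Z_{i,j})_{i\le j\le j_1}$ is thus a martingale whose increments and predictable variation are both at most $4/n$. By the inequality of Freedman (1975), its absolute value reaches $s$ with probability at most
$$2\exp\Big(-\frac{s^2}{2(4/n+4s/(3n))}\Big)\le2e^{-ns^2/11}.$$
Taking $j_1=j$ gives the first bound. For the second, take $j_1=i+hp$ and use $\varrho^{hp}\ge4^{-h}$. ∎

### 6.2. The thermometer

Let $\psi(s)$ be the mean of the density proportional to $e^{-s(x+1)^2}$ on $[-1,1]$. Its derivative $-\mathrm{Cov}(x,(x+1)^2)$ is continuous and strictly negative. The ideal thermometer reading is
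$$\zeta_j=\frac1p\sum_{l\ge0}\varrho^l\,\psi(\beta_{j-l}),\qquad\text{so that}\qquad\zeta_j=\varrho\,\zeta_{j-1}+\psi(\beta_j)/p .$$

**Lemma 5.** *There are constants $c_1,\gamma\in(0,1]$ and an integer constant $w$ with the following property. Set $\delta=c_1\bar S^{-q}/2$, and let $I$ be a closed interval of length $1/8$. Among any $wp$ consecutive integers $j$, at least $\gamma p$ satisfy $\zeta_j/\delta\in I+\mathbb Z$.*

*Proof.* Put $g(t)=\psi(\beta(t/S))$ and $d(t)=\mathrm{dist}(t,\frac S2\mathbb Z)$. By H2, $S^q|\dot g(t)|\asymp d(t)^{q-1}$, and $\dot g$ has constant sign between consecutive points of $\frac S2\mathbb Z$.

Let $X$ take the value $l/p$ with probability $\varrho^l/p$, for $l\geq0$, and put $\zeta(t)=\mathbb E\,g(t-X)$. Then $\zeta_j=\zeta(j/p)$. Also $\mathbb P(X<1)\ge1/2$ and $\mathbb P(X\ge s)\le e^{-s}$.

Suppose $d=d(t)\ge2$. In $S^q\dot\zeta(t)=S^q\,\mathbb E\,\dot g(t-X)$, all terms with $X<d$ have the sign of $\dot g(t)$. Those with $X<1$ contribute at least $c(d/2)^{q-1}$ in absolute value. Those with $X\ge d$ contribute at most $C\,\mathbb E[(2X)^{q-1};X\ge d]$, which tends to $0$ as $d\to\infty$, uniformly in $p$. The total is at most $C\,\mathbb E(d+X)^{q-1}$. Hence there are constants $c_1\le1$ and $C_1$, and an integer $d_0\ge2$, such that
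$$c_1d(t)^{q-1}\le S^q|\dot\zeta(t)|\le C_1d(t)^{q-1}$$
for almost every $t$ with $d(t)\ge d_0$. At such $t$, $\dot\zeta$ has the sign of $\dot g$.

Take $w=2d_0+3$ and $S\ge4d_0+2$. The set $\{d\ge d_0\}$ consists of intervals of length at least $1$, separated by gaps of length $2d_0$. Every interval of length $w-1/p$ therefore contains a unit interval inside this set. On that unit interval $d$ varies by a factor of at most $2$. So $\zeta/\delta$ is monotone there, with speed between $V$ and $C_2V$, where $C_2=2^{q-1}C_1/c_1$ and
$$2\le V\le c_1/\delta\le2\sqrt p .$$

During this unit interval, $\zeta/\delta$ completely crosses at least $V-9/8\ge V/3$ integer translates of $I$. Each crossing lasts at least $p/(8C_2V)\ge1$ iterations, so it contains at least $p/(16C_2V)$ integers $j$. We take $\gamma=1/(48C_2)$. ∎

### 6.3. The target

Let $\phi(s,a,h)$ be the mean of the density proportional to $e^{-s(ax^2/2-hx)}$ on $[-1,1]$. It is odd in $h$, and $0<\partial_h\phi=s\,\mathrm{Var}(x)\le1$ for $s\in[b,1]$. Hence there is $c_0\in(0,1]$ such that
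$$\phi(s,3,h)\ge c_0\min(h,1),\qquad s\in[b,1],\ h\ge0 .$$
Define the constants
$$\omega=16^{-w},\qquad\eta=\gamma\omega c_0,\qquad J=\frac4{\omega\eta}.$$

Fix a smooth $1$-periodic function $a:\mathbb R\to[3,J^2+2]$ that equals $3$ within distance $1/8$ of $\mathbb Z$, and equals $J^2+2$ at distance at least $1/4$ from $\mathbb Z$. With $a_*=\max(1,\|a'\|_\infty,\|a''\|_\infty)$, set
$$N=\Big\lfloor\frac{p\delta^2}{256a_*^2m}\Big\rfloor,\qquad n=p-2mN\ge\frac p2 .$$
Then $N\asymp B/m$, so $N/\log p$ is as large as we wish. Also
$$\frac{mN}{\delta^2n}\le\frac1{128a_*^2}.\tag{4}$$

Write $\theta=(u^1,v^1,\dots,u^m,v^m,z)$, with $u^r,v^r\in[-1,1]^N$ and $z\in[-1,1]^n$. Bars denote averages of coordinates. The energy is $\mathcal E(\theta)=\sum_i(z_i+1)^2+W(\theta)$, where
$$W(\theta)=\sum_{r=1}^m\Big[\tfrac12a\big(\tfrac{\bar z}\delta\big)|u^r|^2+\tfrac12a\big(\tfrac{\bar z}\delta+\tfrac12\big)|v^r|^2-JN\,\bar u^r\bar v^r\Big].$$

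*Checking H1.* One of the two stiffnesses $a_1=a(\bar z/\delta)$ and $a_2=a(\bar z/\delta+1/2)$ always equals $J^2+2$. Thus $(a_1-2)(a_2-2)\ge J^2$. Since $N|\bar u\bar v|\le|u||v|$, the Hessian of $W$ in $(u^r,v^r)$ is at least $2I$. The Hessian of $\sum_i(z_i+1)^2$ in $z$ equals $2I$.

The remaining second derivatives of $W$ are of two kinds.

- Those in two $z$ coordinates are bounded by $a_*mN/(\delta n)^2$. By (4), an $n\times n$ matrix with such entries has norm at most $1/128$.
- Those in one $z$ coordinate and one other coordinate are bounded by $a_*/(\delta n)$. By (4), a $2mN\times n$ matrix with such entries has norm at most $1/8$.

Hence $\nabla^2\mathcal E\succeq I$. Finally,
$$|\partial_{z_i}W|\le\frac{a_*mN}{\delta n}\le\frac\delta{128},\tag{5}$$
and the other first derivatives of $W$ are at most $J^2+J+2$ in absolute value. So H1 holds with $\kappa=J^2+J+3$.

*The drifts.* Fix $r$ and write $u,v$ for $u^r,v^r$. In the notation of Lemma 4,
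$$\mu^u_l=\phi\big(\beta_l,\ a(\bar z_{l-1}/\delta),\ J\bar v_{l-1}\big),\qquad\mu^v_l=\phi\big(\beta_l,\ a(\bar z_{l-1}/\delta+\tfrac12),\ J\bar u_{l-1}\big).\tag{6}$$

Adding a Lipschitz function $f$ to a potential on $[-1,1]$ moves the mean by at most $\mathrm{Lip}(f)$. Indeed, along the linear interpolation the derivative of the mean is $-\mathrm{Cov}(x,f(x))$. So (5) gives $|\mu_l^z-\psi(\beta_l)|\le\delta/128$, and (3) gives
$$|\bar z_j-\zeta_j|\le\varrho^{j-i}|\bar z_i-\zeta_i|+\delta/128+|Z^z_{i,j}|.\tag{7}$$
Both (6) and (7) hold whatever the state of the other pairs.

### 6.4. Trapping

For $0<\epsilon\le\eta$, define
$$G_j^\pm(\epsilon)=\{\theta:\ \pm\bar u\ge\epsilon,\ \pm\bar v\ge\epsilon,\ |\bar z-\zeta_j|\le\delta/32\},$$
and let $G_j=G_j^+(\eta)\cup G_j^-(\eta)$. A *window* is a time interval of between $wp$ and $2wp$ iterations. An interval of $h\ge wp$ iterations can be split into $\lfloor h/(wp)\rfloor$ windows.

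**Lemma 6.** *There is $c_2>0$ with the following property. If $[i,j]$ is a window and $\theta^{(i)}\in G_i^\pm(\epsilon)$, then $\theta^{(j)}\in G_j^\pm(\min(2\epsilon,\eta))$ with probability at least $1-6e^{-c_2N\epsilon^2}$.*

*Proof.* By symmetry, take the sign $+$. By Lemma 4 and $n\delta^2\ge N$, with the stated probability we have, for all $i\le l\le j$,
$$|Z^u_{i,l}|\le\omega\epsilon/2,\qquad|Z^v_{i,l}|\le\omega\epsilon/2,\qquad|Z^z_{i,l}|\le\delta/128 .$$
We work on this event. By (7), $|\bar z_l-\zeta_l|\le\delta/16$ throughout the window, and $|\bar z_j-\zeta_j|\le\delta/32$.

Note that $\varrho^{2wp}\ge\omega$, and that the drifts (6) are nonnegative while $\bar u,\bar v\ge0$. Induction in (3) therefore gives $\bar u_l,\bar v_l\ge\omega\epsilon/2$ throughout the window.

By Lemma 5, at least $\gamma p$ steps $l$ of the window have $\zeta_{l-1}/\delta$ within $1/16$ of $\mathbb Z$. At these steps $a(\bar z_{l-1}/\delta)=3$, so $\mu_l^u\ge c_0\min(J\omega\epsilon/2,1)$. By (3),
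$$\bar u_j\ge\omega\epsilon+\gamma\omega c_0\min(J\omega\epsilon/2,1)-\omega\epsilon/2\ge\min(2\epsilon,\eta).$$
The same argument, with $\mathbb Z+\frac12$ in place of $\mathbb Z$, applies to $\bar v_j$. ∎

**Lemma 7.** *For all $i\le j$ and every value of $\theta^{(i)}$,*
$$\mathbb P\big(\theta^{(j)}\notin G_j\,\big|\,\theta^{(i)}\big)\le2\exp\Big(-\frac{c(j-i)}{p\log p}\Big)+e^{-cN}.$$

*Proof.* Fix a constant $K_0\ge2$ such that
$$\sum_{k\ge0}6e^{-c_24^kK_0^2}\le\tfrac14,\qquad4e^{-K_0^2/176}\le\tfrac12 .$$
Put $\epsilon=K_0/\sqrt N$ and $\lambda=(4J+12)\epsilon$. Since $N$ is large, $2/N\le\epsilon\le\eta$ and $\lambda\le1$. Put $\ell=p\lceil2\log p\rceil$, so that $\varrho^\ell\le p^{-2}$, and put $j_0=(w+3)\ell$.

We first show that if $j_0\le j-i\le2j_0$, then $\theta^{(j)}\in G_j$ with probability bounded below by a positive constant.

*Step 1: the two averages align.* Let $T$ be the first time at or after $i+\ell$ at which $\sigma\bar u\ge-\epsilon$ and $\sigma\bar v\ge-\epsilon$ for some sign $\sigma$. For $i+\ell\le l<T$, the averages have opposite signs and both exceed $\epsilon$ in absolute value. One step then cannot change the sign of $\bar u$, and by (6) the drift $\mu^u_{l+1}$ has the opposite sign. Thus $\mathbb E[|\bar u_l|;T>l]\le\varrho^{l-i-\ell}$, and
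$$\mathbb P(T>i+2\ell)\le p^{-2}/\epsilon\le1/2 .$$

*Step 2: a fluctuation breaks the symmetry.* Condition on the past at time $T$, and suppose that $\sigma=+$. Modify the next $p$ steps as follows. Whenever a coordinate of $u$ or $v$ is selected, with probability $\lambda$ its new value is drawn uniformly from $[0,1]$ instead.

By Lemma 4, the modified process satisfies $|Z^u_{T,l}|,|Z^v_{T,l}|\le\epsilon$ for all $T\le l\le T+p$ with probability at least $1/2$. While $\bar u,\bar v\ge-2\epsilon$, its two drifts are at least $\lambda/2-2J\epsilon=6\epsilon$. On that event, induction in (3) gives
$$\bar u_l,\ \bar v_l\ge-2\epsilon+6\epsilon(1-\varrho^{l-T}).$$
So the event $E=\{\bar u_{T+p}\ge\epsilon,\ \bar v_{T+p}\ge\epsilon\}$ has modified probability $\tilde{\mathbb P}(E)\ge1/2$.

By (1), a modified update has $\chi^2$ divergence at most $2e^{2\kappa}\lambda^2$ from the original one. The expected number of such updates is $2N$. By the chain rule, $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le4e^{2\kappa}N\lambda^2$, which is a constant. The inequality
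$$\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2$$
now gives $\mathbb P(E)\ge c_3$ for a constant $c_3\in(0,1]$.

*Step 3: the fluctuation is amplified.* We have $2p^{-2}\le\delta/64$. By (7), Lemma 4 and a union bound, $|\bar z_l-\zeta_l|\le\delta/32$ for all $i+\ell\le l\le j$, except with probability $4j_0e^{-cN}\le c_3/4$. Hence, with probability at least $c_3/4$, we have $T\le i+2\ell$ and $\theta^{(T+p)}\in G_{T+p}^\sigma(\epsilon)$.

In that case $[T+p,j]$ splits into at least $2\log p\ge\log_2(\eta/\epsilon)$ windows. Applying Lemma 6 to each, we get $\theta^{(j)}\in G_j$ except with conditional probability at most
$$\tfrac14+12j_0e^{-c_2N\eta^2}\le\tfrac12 .$$
This proves the claim, with the constant $c_4=c_3/8$.

*Step 4: iteration.* If $j-i<j_0$, the lemma is trivial for small $c$. Otherwise split $[i,j]$ into $\lfloor(j-i)/j_0\rfloor$ intervals with lengths in $[j_0,2j_0]$. Let $f_k$ be the probability that $\theta^{(l)}\notin G_l$ at the endpoint $l$ of the $k$-th interval. The claim and Lemma 6 give
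$$f_{k+1}\le(1-c_4)f_k+12j_0e^{-c_2N\eta^2}.$$
The lemma follows, because $N/\log p$ is large. ∎

### 6.5. End of the proof

Apply the construction to the schedule
$$\tilde\beta(t)=\max\big(\cos^2\pi t,\ \tfrac14+\tfrac12\cos^2\pi t\big).\tag{8}$$
It satisfies H2 with $q=2$, and it agrees with the cosine schedule on $[3/4,1]$. Define $e_r$ by $\langle e_r,\theta\rangle=\sqrt N\bar u^r$, and put $R=\eta\sqrt N$.

*Part (a).* The energy is invariant under each reflection $(u^r,v^r)\mapsto(-u^r,-v^r)$. So $\langle e_r,\theta\rangle$ is symmetric. It is log-concave by Prékopa's theorem, and has variance at most $1$ by (2). On $A_\sigma$, the centered $1$-Lipschitz function $m^{-1/2}\sum_r\sigma_r\langle e_r,\theta\rangle$ is at least $\sqrt mR$. By (2),
$$\Pi\Big(\bigcup_\sigma A_\sigma\Big)\le2^me^{-mN\eta^2/2}\le e^{-cB}.$$

*Part (b).* Apply Lemma 7 to each of the $m\le p$ pairs, with $i=\lceil3L/4\rceil$ and $j=L$. The two schedules give the same kernels on this interval. Since $S\ge C\log^2p$, for every $x$ we get
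$$P\Big(x,\bigcup_\sigma A_\sigma\Big)\ge1-p\big(2e^{-cS/\log p}+e^{-cN}\big)\ge1-\frac1p .$$
The same bound holds for $\pi_L$. The reflections commute with $P$, so by uniqueness they preserve $\pi_L$. All the $A_\sigma$ therefore have the same mass.

*Part (c).* It suffices to show $\|P(x,\cdot)-P(y,\cdot)\|_{\rm tv}\le e^{-cS}$ for all $x,y$. With the floor $0.001$, the schedule is constant for $cL$ iterations, and the bound follows from Lemma 9 and Pinsker's inequality.

Without the floor, there is a run of $cL$ iterations, ending by time $2L/3$, on which $\kappa\beta_l\le1/4$. Couple two chains on this run by using the same coordinates and the same quantiles. Let $\Delta$ be the vector of their absolute coordinate differences.

By (9) in Appendix A and Pinsker's inequality, the two conditional laws of coordinate $i$ are within $\beta_l(\mathsf H\Delta)_i/2$ in total variation. By (1), their densities are at least $1/4$. Their quantiles thus differ by at most $2\beta_l(\mathsf H\Delta)_i$. Each step therefore multiplies $\mathbb E|\Delta|^2$ by at most
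$$1-\frac1p+\frac{4\beta_l^2\kappa^2}p\le1-\frac3{4p}.$$
At the end of the run, $\mathbb E|\Delta|^2\le4pe^{-cS}$. Lemma 10, applied to the rest of the cycle, completes the proof. ∎

## 7. PROOF OF THEOREM 2

*Part (a).* Choose an integer $h\le Cp\log p$ with $4p^2\varrho^h\le1$ and $4\kappa pe^{-h/(2\kappa p)}\le1$. Let $k=\lceil2h/L\rceil$. The squared diameter of $\Theta$ is $4p$, so Lemma 9 and (2) give
$$W_2^2\big(P^k(x,\cdot),\Pi\big)\le C(1+B)\qquad\text{for all }x .$$
Hence $P^k(x,\cdot)$ and $P^k(y,\cdot)$ have a coupling $(X,Y)$ with $\mathbb E|X-Y|^2\le C(1+B)$. Apply Lemma 10 to the next $k$ cycles. By Jensen's inequality,
$$\|P^{2k}(x,\cdot)-P^{2k}(y,\cdot)\|_{\rm tv}\le1-\tfrac14\mathbb E\,e^{-\kappa^2|X-Y|^2}\le1-\tfrac14e^{-C(1+B)}.$$
The supremum over $x,y$ of the left side is submultiplicative in the number of cycles. This gives $\tau\le Cke^{CB}$.

*Part (b).* Use the target of Section 6.3 for the given schedule, with $\bar S=S$. The proof of Theorem 1(a) is unchanged. For Theorem 1(b), start the chain from $\pi_L$, let $j\to\infty$ along multiples of $L$ in Lemma 7, and use the reflections as before.

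Define $x_\sigma$ by setting all coordinates of $u^r$ and $v^r$ to $\sigma_r$, and all coordinates of $z$ to $\zeta_0$. Since $S\ge w$, each cycle splits into at most $S$ windows. Apply Lemma 6 with $\epsilon=\eta$ to every window and every pair. The probability that one of the first $K$ outputs lies outside $A_\sigma$ is at most
$$6KSm\,e^{-c_2N\eta^2}\le Ke^{-cB/m}.$$
For $m=1$, symmetry gives $\pi_L(A_+)\le1/2$, whereas $P^k(x_+,A_+)>3/4$ for all $k<e^{cB}/4$. ∎

## APPENDIX A. ON THE KERNELS $M_j$

We assume H1 throughout. The first lemma and its transport proof are due to Ascolani, Lavenant and Zanella (2024). We repeat the argument to confirm that it applies on the cube.

**Lemma 8.** *If $\beta_j>0$ and $\nu$ has a bounded density, then*
$$\mathrm{KL}(\nu M_j\|\Pi_j)\le\Big(1-\frac1{\kappa p}\Big)\mathrm{KL}(\nu\|\Pi_j).$$

*Proof.* By approximation and lower semicontinuity, we may assume that $\nu$ has a smooth positive density. Let $U=\beta_j\mathcal E$, $t=1/\kappa$ and $X\sim\Pi_j$. Let $F$ be the Knothe–Rosenblatt map from $\Pi_j$ to $\nu$, and put $Y=F(X)$. Let $F^i$ be $F$ with its $i$-th component replaced by $(1-t)F_i(x)+tx_i$.

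These maps are increasing triangular diffeomorphisms of the cube. Any such map $\Psi$ satisfies
$$\mathrm{KL}(\Psi_\#\Pi_j\|\Pi_j)=\mathbb E\Big[U(\Psi(X))-U(X)-\sum_k\log\partial_k\Psi_k(X)\Big].$$

The vectors $F^i(X)$ and $Y$ differ only in coordinate $i$, so redrawing that coordinate gives them the same law. Convexity and data processing then give
$$\mathrm{KL}(\nu M_j\|\Pi_j)\le\frac1p\sum_i\mathrm{KL}(F^i_\#\Pi_j\|\Pi_j).$$
By smoothness and strong convexity,
$$\sum_i\big[U(F^i(X))-U(Y)\big]\le t\langle\nabla U(Y),X-Y\rangle+\frac{t\beta_j}2|X-Y|^2\le t\,[U(X)-U(Y)].$$
Also $\log\partial_iF^i_i\ge(1-t)\log\partial_iF_i$, by concavity. Together these give $\sum_i\mathrm{KL}(F^i_\#\Pi_j\|\Pi_j)\le(p-t)\,\mathrm{KL}(\nu\|\Pi_j)$. ∎

**Lemma 9.** *Assume H2, let $j$ be a multiple of $L$, and let $2h\le j$. The law of $\theta^{(j)}$ given $\theta^{(j-2h)}=x$ is within $p\varrho^h$ in total variation of a law $\nu$ with*
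$$\mathrm{KL}(\nu\|\Pi_j)\le4\kappa p\,e^{-h/(2\kappa p)}+Cp/S^{2q},$$
*where $C$ depends only on $\kappa$ and $\beta$. If instead $\beta_l$ is a positive constant over these $2h$ steps, the same holds for any $j\geq2h$, without H2 and without the last term.*

*Proof.* We may assume $p\varrho^h<1$. Condition on the event that every coordinate is selected in the first $h$ steps, which fails with probability at most $p\varrho^h$. For $l\ge j-h$, let $\nu_l$ be the conditional law of $\theta^{(l)}$, and let $D_l=\mathrm{KL}(\nu_l\|\Pi_l)$.

Bounding the density of the last update of each coordinate by (1) shows that $\nu_l$ has density at most $2^{-p}e^{2\kappa p}$. Since $\Pi_l\ge2^{-p}e^{-2\kappa p}$, we get $D_{j-h}\le4\kappa p$. In the constant case, Lemma 8 now completes the proof.

Under H2, put $s_l=\beta_l-\beta_{l-1}$ and $F=\mathcal E-\Pi_{l-1}(\mathcal E)$. Then
$$\mathrm{KL}(\nu_{l-1}\|\Pi_l)=D_{l-1}+s_l\,\nu_{l-1}(F)+\log\Pi_{l-1}(e^{-s_lF}).$$
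With $\alpha=1/(2\kappa p)$, the variational formula for entropy gives
$$s_l\,\nu_{l-1}(F)\le\alpha D_{l-1}+\alpha\log\Pi_{l-1}(e^{s_lF/\alpha}).$$
The function $F$ is $\kappa\sqrt p$-Lipschitz. By (2) and Lemma 8,
$$D_l\le(1-2\alpha)\Big[(1+\alpha)D_{l-1}+\Big(1+\frac1\alpha\Big)\frac{\kappa^2ps_l^2}{2b}\Big]\le(1-\alpha)D_{l-1}+Cp^2s_l^2 .$$
Since $j/L$ is an integer, H2 gives $p^2s_{j-k}^2\le CS^{-2q}((k+1)/p)^{2q-2}$. The result follows from
$$\sum_{k\ge0}(1-\alpha)^k\Big(\frac{k+1}p\Big)^{2q-2}\le Cp .\qquad∎$$

The next proof is a discrete form of coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006).

**Lemma 10.** *For any schedule, let $Q$ be a product of $h$ consecutive kernels $M_l$. Then*
$$\|Q(x,\cdot)-Q(y,\cdot)\|_{\rm tv}\le p\varrho^h+\tfrac\kappa2|x-y| .$$
*If $p\varrho^h\le1/2$, this distance is also at most $1-\frac14e^{-\kappa^2|x-y|^2}$.*

*Proof.* Consider two states whose absolute coordinate differences form the vector $\Delta$. Let $f$ and $f'$ be the corresponding conditional densities of coordinate $i$ under $\Pi_l$. The derivative of $\log(f/f')$ is bounded by $\beta_l(\mathsf H\Delta)_i$. Hoeffding's lemma therefore gives
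$$\mathrm{KL}(f\|f')\le\tfrac12\beta_l^2(\mathsf H\Delta)_i^2 .\tag{9}$$

Condition on the sequence $\mathbf i=(i_1,\dots,i_h)$ of selected coordinates. Let $\mathbb Q_x^{\mathbf i}$ be the law of the $h$ values drawn by the chain started at $x$.

If the same values are inserted into $x$ and into $y$, then after $k$ steps the two states differ only in the coordinates not yet selected. Their vector $\Delta^{(k)}$ of absolute differences depends only on $i_1,\dots,i_k$, and $\mathbb E|\Delta^{(k)}|^2=\varrho^k|x-y|^2$. By (9) and the chain rule,
$$\mathbb E\,\mathrm{KL}(\mathbb Q_x^{\mathbf i}\|\mathbb Q_y^{\mathbf i})\le\frac1{2p}\sum_{k=0}^{h-1}\mathbb E|\mathsf H\Delta^{(k)}|^2\le\frac{\kappa^2}2|x-y|^2 .$$

With probability at least $1-p\varrho^h$, every coordinate is selected. On that event, the final state is the same function of the drawn values for both starting points. Pinsker's inequality gives the first bound. For the second, use the Bretagnolle–Huber inequality $1-\|\mu-\mu'\|_{\rm tv}\ge\frac12e^{-\mathrm{KL}(\mu\|\mu')}$, and then Jensen's inequality conditionally on that event. ∎

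## APPENDIX B. PROOF OF PROPOSITION 3

*Part (a).* Start the chain from $\pi_L$. Under H2, let $h$ and $j$ tend to infinity in Lemma 9, and apply Pinsker's inequality.

For the cosine schedule, apply Lemma 9 to the schedule (8), with $j=L$ and $h=\lfloor L/8\rfloor$. This gives the bound $C\sqrt p/S^2+Cpe^{-cS}$. If $p\le S^4$, the second term is absorbed by the first. If $p>S^4$, the claim is trivial.

*Part (b).* This follows from the constant case of Lemma 9 and Pinsker's inequality.

*Part (c).* The conditional density of coordinate $i$ is proportional to
$$\exp\Big(-\beta_l\big[\tfrac12\mathsf Q_{ii}(s-r)^2+V_i(s)\big]\Big),\qquad r=-\sum_{k\ne i}\frac{\mathsf Q_{ik}\theta_k}{\mathsf Q_{ii}} .$$
In the likelihood ratio order, the law of $s$ increases with $r$. By convexity of $V_i$, extended by $+\infty$ outside $[-1,1]$, the law of $s-r$ decreases with $r$. Each quantile is therefore a nondecreasing $1$-Lipschitz function of $r$.

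Couple two chains by using the same coordinates and quantiles. Let $\Delta$ now be their signed difference, and let $g=\mathsf Q\Delta$. After coordinate $i$ is updated, its new difference $\Delta_i'$ lies between $0$ and $\Delta_i-g_i/\mathsf Q_{ii}$. So $\Phi(\Delta)=\Delta^\top(\mathsf Q+\operatorname{diag}\mathsf Q)\Delta$ changes by
$$2\Delta_i'\big(\mathsf Q_{ii}(\Delta_i'-\Delta_i)+g_i\big)-2\Delta_ig_i\le-2\Delta_ig_i .$$
Averaging over $i$, the expected change is at most $-2\Delta^\top\mathsf Q\Delta/p\le-\Phi(\Delta)/(\kappa p)$, at every temperature. Since $|\Delta|^2\le\Phi(\Delta)\le8\kappa p$, after $Cp\log p$ steps we have $\mathbb E|\Delta|\le1/(4\kappa)$. Lemma 10, applied to a further $Cp\log p$ steps, completes the proof. ∎
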